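# Stable Summation of Fourier Series in White Noise and the Additive Dimension of the Frequencies

Claude

*Autonomous unpublished manuscript*

We consider the recovery of a function, in the uniform norm, from its coefficients with respect to an arbitrary sequence of distinct characters of a compact metrizable abelian group. The coefficients are observed in Gaussian white noise of level $\delta$. For every compact, absolutely convex and translation invariant class we determine the error of the best linear method up to absolute constants. It is the optimal error under deterministic noise whose energy on each finite set of frequencies is at most $\delta^2$ times the additive dimension of that set, and summation methods attain it. Nonlinear methods gain at most a factor of order $\log(1/\delta)$. For Sobolev type classes and suitable Walsh functions they do gain $\log(1/\delta)/\log\log(1/\delta)$ along a sequence of noise levels. On Sobolev type classes we find the exact minimax order for several lacunary systems and for Dirichlet series, and we show that the classical summation methods can lose a power of $\delta$.

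*Key Words:* stable summation; Gaussian white noise; dissociated sets; random Fourier series; Walsh system.

## 1. INTRODUCTION

Let $G$ be a compact metrizable abelian group with Haar probability measure $\operatorname{mes}$, and let $\varphi_1,\varphi_2,\dots$ be distinct continuous characters of $G$. A function $y\in C(G)$ with coefficients $y_k=\langle y,\varphi_k\rangle$ is to be reconstructed, in the norm $\|\cdot\|_\infty$, from

$$y_{\delta,k}=y_k+\delta\xi_k,\qquad k=1,2,\dots.\tag{1}$$

White noise means that the real and imaginary parts of the $\xi_k$ are independent standard normal variables.

The prior information is $y\in F$. We call $F\subset C(G)$ an *invariant class* if it is compact, absolutely convex, translation invariant and contained in the closed span of the $\varphi_k$. Hölder balls on a torus are examples. Our main example is the ball

$$W_2^\mu:=\Big\{\sum_k y_k\varphi_k:\ \sum_k k^{2\mu}|y_k|^2\le1\Big\},\qquad\mu>\tfrac12 .$$

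**Example 1.1.** On the circle, $\varphi_k(t)=e^{i\theta_kt}$ with distinct integers $\theta_k$. Thus every subsequence and every rearrangement of the trigonometric system is allowed. On $\{-1,1\}^{\mathbb N}$ we obtain the Walsh functions. Ordinary Dirichlet series $\sum y_kk^{it}$, with the supremum taken over $t\in\mathbb R$, correspond by Kronecker's theorem to the infinite torus with one variable for each prime.

A *method* is a measurable map $h$ from the data to $C(G)$. Its error is $\sup_{y\in F}\mathbf E\|y-h(y_\delta)\|_\infty$. It is *linear* if it is a finite sum $\sum y_{\delta,k}u_k$ with $u_k\in C(G)$, and it is a *summation method* if moreover $u_k=\alpha_k\varphi_k$. The infima of the error over these three families are denoted by

$$e(\delta)\le e^{\rm lin}(\delta)\le e^{\rm sum}(\delta).$$

Summation methods $\sum_{k\le n}\alpha_k^ny_{\delta,k}\varphi_k$ are called *classical* if $|1-\alpha_k^n|\le C(k/n)^\lambda$ for fixed $C,\lambda>0$. Partial sums, Fejér means and suitably truncated Tikhonov regularization are of this kind.

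Mathé and Pereverzev [15] estimated the error of classical methods on $W_2^\mu$ for general orthonormal systems, in terms of the growth of $\|\varphi_k\|_\infty$. For uniformly bounded systems and deterministic noise with $\|\xi\|_{l_2}\le1$ their bound is $\delta^{(\mu-1/2)/\mu}$. For white noise it is

$$\big(\delta\sqrt{\log(1/\delta)}\big)^{(\mu-1/2)/\mu},\tag{2}$$

under a Lipschitz condition which on the circle means $|\theta_k|\le Ck^\rho$. For the trigonometric system in its usual order, (2) is the minimax order; see Tsybakov [20].

This leaves two questions. What governs the accuracy in white noise when the Lipschitz condition fails, as it does for lacunary systems? And are summation methods, in particular the classical ones, then still optimal? Norm growth cannot decide either question, because all characters have modulus one.

The deciding property is arithmetic. A set of characters is *dissociated* if different finite subsets have different products. For a finite set $A\subset\mathbb N$ define its *additive dimension* by

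$$d(A):=\max\big(\{1\}\cup\{|D|:\ D\subset A,\ \{\varphi_k\}_{k\in D}\text{ is dissociated}\}\big).$$

Put

$$\mathcal N:=\Big\{x\in\mathbb C^{\mathbb N}:\ \sum_{k\in A}|x_k|^2\le d(A)\text{ for all finite }A\Big\},$$

$$\Omega(\delta):=\sup\{\|y\|_\infty:\ y\in F,\ (y_k)\in\delta\mathcal N\}.$$

Our main result, Theorem 3.1, states that for every sequence of characters and every invariant class

$$e^{\rm lin}(\delta)=e^{\rm sum}(\delta)\asymp\Omega(\delta),\qquad\delta>0,\tag{3}$$

with absolute constants. For linear methods, white noise therefore acts like deterministic noise from $\mathcal N$. The logarithm in (2) is, up to a constant, the additive dimension of an interval of integers.

The same theorem shows that no method improves on (3) by more than a factor of order $\log(1/\delta)$. In general we determine $e(\delta)$ only up to this factor, and Section 5 shows that it cannot be replaced by $o(\log(1/\delta)/\log\log(1/\delta))$. For the concrete systems of Section 4 we obtain the exact order of $e(\delta)$.

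Donoho reduced white noise to $l_2$-bounded noise for a single linear functional [4] and, after raising the noise level by a logarithmic factor, for Hölder classes in the uniform norm [5]. For a maximum of $\nu$ functionals, linear methods are known to be optimal within $C\sqrt{\log\nu}$; see Juditsky and Nemirovski [11, Sect. 1]. However, the uniform norm on $n$ lacunary terms may require $\nu\ge e^{cn}$ points [13, Sect. 7], and that factor is then a power of $1/\delta$. Exact orders for summation methods have recently been obtained for Hermite expansions with deterministic noise [19]. The harmonic analysis we use comes from the theory of random Fourier series [14] and of Sidon sets [1, 16, 17].

The constants $c,C>0$, and those implicit in $\asymp$, are absolute in Sections 2 and 3. Later they may depend on $\mu$ and on constants in the hypotheses.

## 2. RANDOM SUMS OF CHARACTERS

On finitely supported complex sequences consider the norm

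$$[[a]]:=\mathbf E\Big\|\sum a_k\xi_k\varphi_k\Big\|_\infty .$$

Let $\rho(t)^2:=\sum|a_k|^2|\varphi_k(t)-1|^2$ and $V(\varepsilon):=\operatorname{mes}\{\rho\le\varepsilon\}$. The real and imaginary parts of the random sum are stationary Gaussian processes with canonical distance $\rho(s-t)$. The Dudley–Fernique theorem (see [14] or [12, Chaps. 11 and 13]) gives

$$[[a]]\asymp\|a\|_2+\int_0^\infty\sqrt{\log(1/V(\varepsilon))}\,d\varepsilon .\tag{4}$$

We need two known facts, and include short proofs. The first is Chang's lemma [2]. For a set $W\subset G$ of positive measure, write $\varphi_k(W)$ for the mean of $\varphi_k$ over $W$. The set $S(W):=\{k:|\varphi_k(W)|\ge1/2\}$ is finite by Bessel's inequality.

**Proposition 2.1.** *We have* $d(S(W))\le\max\{1,\,8\log(1/\operatorname{mes}W)\}$.

*Proof.* Let $D\subset S(W)$ be dissociated. Choose unimodular $c_k$ with $c_k\varphi_k(W)\ge1/2$ and put $f=\operatorname{Re}\sum_{k\in D}c_k\varphi_k$. Apply the inequality $e^{u/2}\le\cosh\frac12+u\sinh\frac12$, valid for $|u|\le1$, to each term and expand the product. By dissociativity only the constant term survives integration, so

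$$\int e^{f/2}\le(\cosh\tfrac12)^{|D|}\le e^{|D|/8}.$$

Jensen's inequality on $W$ gives $\int e^{f/2}\ge e^{|D|/4}\operatorname{mes}W$. ∎

The second fact goes back to Rodríguez-Piazza [17]. The proof below combines random sampling, as in [6], with an exchange argument of the kind used in [7].

**Proposition 2.2.** *If $a$ is supported in $A$, then* $[[a]]\le C\sqrt{d(A)}\,\|a\|_2$.

*Proof.* Let $\|a\|_2=1$ and $d=d(A)$, and let $s\ge d$ be an integer. Choose $\psi_1,\dots,\psi_s$ independently, each equal to $\varphi_k$ with probability $|a_k|^2$. Put $K=\prod_{i\le s}(1+\psi_i)/2$.

Every character in the spectrum of $K$ has the form $\prod\psi_i^{c_i}$ with integers $c_i\ge0$ and $\sum c_i\le s$. Take the representation $c$ which is least in the graded lexicographic order. Suppose that two different subsets $U,U'$ of its support give the same product, and that $\mathbf 1_{U'}$ precedes $\mathbf 1_U$. Then $c-\mathbf 1_U+\mathbf 1_{U'}$ is a smaller representation, which is impossible. Hence the characters in the support are distinct and dissociated, and there are at most $d$ of them. The spectrum of $K$ therefore has at most

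$$\sum_{j\le d}\binom sj^2\le(es/d)^{2d}$$

elements. Since $K(0)=1$, the Cauchy–Schwarz inequality gives $\int|K|^2\ge(es/d)^{-2d}$.

The expectation of $|K(t)|^2$ is $(1-\rho(t)^2/4)^s$. Consequently

$$V(\varepsilon)\ge(es/d)^{-2d}-e^{-s\varepsilon^2/4}.$$

For $0<\varepsilon\le2$ take $s=du$ with $u=\lceil400\varepsilon^{-4}\rceil$. Then $u\varepsilon^2/4\ge5\sqrt u\ge1+2\log(eu)$, so $V(\varepsilon)\ge\frac12(eu)^{-2d}$. As $\rho\le2$, the integral in (4) is at most $C\sqrt d$. ∎

We now express $[[a]]$ through additive dimension alone. Let

$$\|a\|_{\mathcal N}:=\sup_{x\in\mathcal N}\sum|a_kx_k|,\qquad P(a):=\min\sum_j\sqrt{d(A_j)}\,\|a\mathbf 1_{A_j}\|_2,$$

where the minimum is over the partitions $(A_j)$ of the support of $a$. The following is a weighted counterpart of the results in [1, 16, 17]. We know of no reference for it in this form.

**Theorem 2.1.** *For every finitely supported $a$,*

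$$[[a]]\asymp\|a\|_{\mathcal N}\asymp P(a).$$

*Proof.* By the Hahn–Banach theorem there is a sequence $x$ with $\sum a_kx_k=[[a]]$ and $|\sum b_kx_k|\le[[b]]$ for all finitely supported $b$. Taking $b=\bar x\mathbf 1_A$ and using Proposition 2.2, we get $\|x\mathbf 1_A\|_2\le C\sqrt{d(A)}$. Thus $x\in C\mathcal N$, and $[[a]]\le C\|a\|_{\mathcal N}$. The Cauchy–Schwarz inequality gives $\|a\|_{\mathcal N}\le P(a)$.

It remains to show $P(a)\le C[[a]]$. For $j\ge0$ let $\varepsilon_j$ be the least $\varepsilon\ge0$ with $V(\varepsilon)\ge\exp(-2^j)$. The integrand in (4) exceeds $2^{j/2}$ when $\varepsilon<\varepsilon_j$. Summing a geometric series, we obtain

$$\|a\|_2+\sum_{j\ge0}2^{j/2}\varepsilon_j\le C[[a]].\tag{5}$$

Let $W_j=\{\rho\le\varepsilon_j\}$ and $S_j=S(W_j)\cap\operatorname{supp}a$. By Proposition 2.1, $d(S_j)\le2^{j+3}$. For $k\notin S(W_j)$ the mean of $|\varphi_k-1|^2$ over $W_j$ is $2-2\operatorname{Re}\varphi_k(W_j)\ge1$. Averaging $\rho^2$ over $W_j$ therefore gives

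$$\sum_{k\notin S_j}|a_k|^2\le\varepsilon_j^2.$$

Since $\varepsilon_j\to0$, the sets $A_j=S_j\setminus\bigcup_{i<j}S_i$ partition the support of $a$. For $j\ge1$ we have $\|a\mathbf 1_{A_j}\|_2\le\varepsilon_{j-1}$, and (5) completes the proof. ∎

## 3. TRANSLATION INVARIANT CLASSES

Let $F$ be an invariant class. Call $g$ *admissible* if $g\in F$ and $(g_k)\in\delta\mathcal N$.

The lower bound for nonlinear methods rests on the next proposition. An accurate method forces a function in $F$ to have many almost periods. For an admissible function, averaging over them removes half of the energy. The joint use of almost periods and Chang's lemma is familiar from additive combinatorics [3, 18].

**Proposition 3.1.** *Let $R>e(\delta)$ and let $g$ be admissible.*

1. *If $\|g\|_2\le10\delta$, then $\|g\|_\infty\le130R$.*
2. *If $\|g\|_2>10\delta$, there is an admissible $g'$, with spectrum contained in that of $g$, such that*
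$$\|g-g'\|_\infty\le32R,\qquad\|g'\|_2^2\le\tfrac12\|g\|_2^2 .$$

*Proof.* Fix a method $h$ with error at most $R$, and let $\mathbf P_f$ be the law of the data when $y=f\in F$. Then $\mathbf P_f(\|h-f\|_\infty\le2R)\ge1/2$. The second moment of $d\mathbf P_f/d\mathbf P_0$ under $\mathbf P_0$ is $\exp(\|f\|_2^2/\delta^2)$. By the Cauchy–Schwarz inequality,

$$\mathbf P_0(\|h-f\|_\infty\le2R)\ge\tfrac14\exp(-\|f\|_2^2/\delta^2).\tag{6}$$

In the first case take $f=g/10$. The probability in (6) exceeds $1/11$, whereas $\mathbf P_0(\|h\|_\infty>11R)\le1/11$. Hence $\|f\|_\infty\le13R$.

In the second case put $Q=\|g\|_2^2/\delta^2>100$. Apply (6) to $f=g(\cdot+t)/8$ and integrate over $t\in G$. By Fubini's theorem there is a data sequence $z$ for which

$$\operatorname{mes}\{t:\|h(z)-g(\cdot+t)/8\|_\infty\le2R\}\ge\tfrac14e^{-Q/64}.$$

Subtract one point of this set from all of its points, and call the resulting set $W$. Then $\|g(\cdot+t)-g\|_\infty\le32R$ for every $t\in W$.

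Let $g'$ be the mean of $g(\cdot+t)$ over $t\in W$. Then $g'\in F$ and $\|g-g'\|_\infty\le32R$. Its coefficients are $g_k\varphi_k(W)$, so $g'$ is admissible. Splitting the energy between $S(W)$ and its complement and using Proposition 2.1, we find

$$\delta^{-2}\|g'\|_2^2\le d(S(W))+\frac Q4\le12+\frac Q8+\frac Q4\le\frac Q2 .\qquad∎$$

We can now prove the main theorem.

**Theorem 3.1.** *Let $\varphi_1,\varphi_2,\dots$ be distinct characters, let $F$ be an invariant class, and let $\delta>0$.*

1. Deterministic noise: *The optimal worst case error over $y\in F$ and $\xi\in\mathcal N$ in* (1) *equals $\Omega(\delta)$, and summation methods approach it.*
2. Gaussian white noise, linear methods:
$$c\,\Omega(\delta)\le e^{\rm lin}(\delta)=e^{\rm sum}(\delta)\le C\,\Omega(\delta).$$
3. Gaussian white noise, arbitrary methods: *With $M=\sup_{y\in F}\|y\|_2$,*
$$e(\delta)\ge\frac{c\,\Omega(\delta)}{\log(2+M/\delta)}.$$

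*Proof.* Since $F$ is balanced and translation invariant, the summation method with multipliers $\alpha$ has bias

$$b(\alpha):=\sup_{y\in F}\Big\|y-\sum\alpha_ky_k\varphi_k\Big\|_\infty=\max_{y\in F}\operatorname{Re}\Big(y(0)-\sum\alpha_ky_k\Big).$$

Therefore

$$b(\alpha)+\delta\|\alpha\|_{\mathcal N}=\max_{y\in F,\ x\in\mathcal N}\operatorname{Re}\Big(y(0)-\sum\alpha_k(y_k-\delta x_k)\Big).$$

The set $F\times\mathcal N$ is convex, and it is compact when $\mathcal N$ carries the product topology. The expression on the right is affine in $\alpha$, and it is affine and continuous in $(y,x)$. By the minimax theorem [8], the infimum over finitely supported $\alpha$ may be interchanged with the maximum. The inner infimum is then $-\infty$ unless $y_k=\delta x_k$ for all $k$. This proves

$$\inf_\alpha\big(b(\alpha)+\delta\|\alpha\|_{\mathcal N}\big)=\Omega(\delta).\tag{7}$$

Equation (7) gives the upper bound in assertion 1. For the lower bound, note that an admissible $y$ and its negative can both produce zero data.

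In white noise, the error of a summation method lies between $\max\{b(\alpha),\delta[[\alpha]]\}$ and $b(\alpha)+\delta[[\alpha]]$. The lower estimate follows from Jensen's inequality and the choice $y=0$. Theorem 2.1 and (7) now give $e^{\rm sum}(\delta)\asymp\Omega(\delta)$.

Next let $h(z)=\sum z_ku_k$ be any linear method. For $s\in G$, the method $z\mapsto\sum z_k\varphi_k(s)u_k(\cdot-s)$ has the same error as $h$, because $F$ is invariant and $(\varphi_k(s)\xi_k)$ is again white noise. Its mean over $s$ is the summation method with $\alpha_k=\langle u_k,\varphi_k\rangle$. By convexity, averaging does not increase the error. This proves assertion 2.

Finally, let $g$ be admissible and $R>e(\delta)$. After at most $C\log(2+M/\delta)$ applications of Proposition 3.1(2) we reach a function to which Proposition 3.1(1) applies. Hence $\|g\|_\infty\le CR\log(2+M/\delta)$, which is assertion 3. ∎

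**Remark 3.1.** The proofs remain valid when the $k$th coefficient has its own noise level $\delta_k>0$, as in periodic deconvolution. Admissibility then means $(y_k/\delta_k)\in\mathcal N$, and $M/\delta$ is replaced by $\sup_{y\in F}\|(y_k/\delta_k)\|_2$.

## 4. THE CLASSES $W_2^\mu$

From now on $F=W_2^\mu$ with $\mu>1/2$, and $\delta$ is small. Write $I_n=\{1,\dots,n\}$ and

$$\kappa(A):=\max_{B\subset A}\frac{|B|}{d(B)}.$$

If $A$ is a union of $p$ dissociated sets, then $\kappa(A)\le p$. We begin with a lower bound that has no logarithmic loss.

**Proposition 4.1.** *For every nonempty $A\subset I_n$,*

$$e(\delta)\ge c\min\Big\{\frac{\delta|A|}{\sqrt{\kappa(A)}},\ n^{-\mu}\sqrt{|A|}\Big\}.$$

*Proof.* Write the minimum as $\tau|A|$. Then $g=\tau\sum_{k\in A}\varphi_k$ is admissible and $\|g\|_\infty=\tau|A|$. If $\|g\|_2\le10\delta$, apply Proposition 3.1(1). Otherwise the function $g'$ of Proposition 3.1(2) satisfies

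$$\|g'\|_\infty\le\sqrt{|A|}\,\|g'\|_2\le\tau|A|/\sqrt2 .$$

Thus $32R\ge(1-1/\sqrt2)\tau|A|$ for every $R>e(\delta)$. ∎

**Theorem 4.1.** *Let $\varphi_1,\varphi_2,\dots$ be distinct characters.*

1. *We have*
$$e^{\rm sum}(\delta)\asymp\inf\Big\{\Big(\sum_{k\notin\Lambda}k^{-2\mu}\Big)^{1/2}+\delta\sum_j\sqrt{|A_j|\,d(A_j)}\Big\},\tag{8}$$
*where the infimum is over finite sets $\Lambda$ and their partitions $(A_j)$. This order is attained by a sum $\sum_{k\in\Lambda}y_{\delta,k}\varphi_k$.*
2. *We always have*
$$c\big(\delta\sqrt{\log(1/\delta)}\big)^{\frac{2\mu-1}{2\mu}}\le e(\delta)\le e^{\rm sum}(\delta)\le C\delta^{\frac{2\mu-1}{2\mu+1}}.$$
3. *Suppose that $d(I_n)\kappa(I_n)\le Cn$ and $\delta\sqrt{d(I_n)}\asymp n^{-\mu}$. Then $e(\delta)\asymp n^{1/2-\mu}$, and the $n$th partial sum attains this order.*

*Proof.* Here $b(\alpha)^2=\sum|1-\alpha_k|^2k^{-2\mu}$. Replacing $\alpha$ by the indicator of $\Lambda=\{k:|\alpha_k|\ge1/2\}$ at most doubles $b(\alpha)$ and $\|\alpha\|_{\mathcal N}$. Assertion 1 follows from Theorem 2.1.

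In particular, the $n$th partial sum has error at most $C(n^{1/2-\mu}+\delta\sqrt{n\,d(I_n)})$. Together with Proposition 4.1 for $A=I_n$, this proves assertion 3. Since $d(I_n)\le n$, it also gives the upper bound in assertion 2.

Every character indexed by $B$ is a product, with exponents $0,\pm1$, of the elements of a maximal dissociated subset. Hence $|B|\le3^{d(B)}$, and $\kappa(I_n)\le Cn/\log(n+1)$. Proposition 4.1 with $A=I_n$ and $n^{-\mu}\asymp\delta\sqrt{\log(1/\delta)}$ gives the remaining bound. ∎

Thus no sequence of characters does better than the trigonometric system in its usual order. In particular, the bound (2) is optimal for all character systems to which [15] applies.

**Example 4.1.** Let $0<\beta\le1$, and let the positive integers $\theta_k$ satisfy

$$\log\theta_k\le Ck^\beta,\qquad\theta_{k+1}/\theta_k\ge1+ck^{\beta-1}.$$

Counting subset sums gives $d(I_n)\le Cn^\beta$. Also, $I_n$ splits into $Cn^{1-\beta}$ residue classes along which the frequencies at least double. These classes are dissociated, so $\kappa(I_n)\le Cn^{1-\beta}$ and $d(I_n)\asymp n^\beta$. Hence

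$$e(\delta)\asymp\delta^{\frac{2\mu-1}{2\mu+\beta}}.$$

So every exponent between the extremes in Theorem 4.1(2) occurs.

The same order, with $\beta=1/q$, holds for the integers composed of $q$ fixed primes, taken in increasing order. Indeed, $\log\theta_n\le Cn^{1/q}$, and the first $n$ of them lie in $Cn^{1-1/q}$ geometric progressions whose ratio is one of the primes.

The size of the frequencies does not determine the order. Let $\theta_k=k+\lceil\exp(2^{\beta j})\rceil$ for $k\in A_j=[2^j,2^{j+1})$. Again $\log\theta_k\asymp k^\beta$. But $p$ frequencies indexed by $A_j$ have at most $(p+1)(p2^j+1)$ subset sums, so $d(A_j)\le C(j+1)$. By Theorem 4.1, $e(\delta)$ now has the order (2).

In general the set $\Lambda$ in (8) cannot be taken to be an initial segment.

**Theorem 4.2.** *Let $\mu>1/2$.*

1. Trigonometric system: *There is a rearrangement of the full system for which $e(\delta)$ and $e^{\rm sum}(\delta)$ have the order* (2), *while every classical method, with any choice of $n$, has error at least*
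$$c\,\delta^{(\mu-1/2)/(\mu+\eta)},\qquad\eta=\frac1{8\mu-2}.$$
2. Dirichlet series: *For $\varphi_k=k^{it}$,*
$$e(\delta)\asymp e^{\rm sum}(\delta)\asymp\delta^{\frac{2\mu-1}{2\mu+1}}\big(\log(1/\delta)\big)^{-\frac{2\mu}{2\mu+1}},$$
*while every classical method is worse by a factor of at least $c(\log(1/\delta))^{1/(2\mu+1)}$.*

*Proof.* A classical method has $|\alpha_k^n|\ge1/2$ for $k\le cn$. The indicator of a dissociated set belongs to $\mathcal N$. By Theorem 2.1, the error of the method is therefore at least

$$c\max\{n^{1/2-\mu},\ \delta|D|\}\quad\text{for every dissociated }D\subset[1,cn].\tag{9}$$

For assertion 1 let $s=\frac12+\eta=2\mu/(4\mu-1)<1$. Place the frequency $2^j$ at the index $\lceil j^{1/s}\rceil$, $j\ge1$. Fill the other indices with the remaining integers, in order of increasing modulus. In (8) let $A_1$ consist of the latter indices up to $n$, and let $A_2$ consist of the first $p$ of the former. This gives

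$$e^{\rm sum}(\delta)\le C\big(n^{1/2-\mu}+\delta\sqrt{n\log(n+1)}+p^{1/2-\mu/s}+\delta p\big).$$

The best $p$ contributes $\delta^{(2\mu-s)/(2\mu+s)}=\delta^{(\mu-1/2)/\mu}$, and the best $n$ contributes (2). Theorem 4.1(2) supplies the matching lower bound. In (9) we may take $|D|\asymp n^s$ for large $n$, which proves the claim about classical methods.

For assertion 2 let $\pi_j\asymp2^j/j$ be the number of primes up to $2^j$. Put

$$u_j=\delta\pi_j,\qquad v_j=2^{-\mu j}\sqrt{\pi_j},$$

and choose $J$ with $u_J\asymp v_J$. Then $u_J$ has the asserted order. The primes form a dissociated set. Hence Proposition 4.1 gives $e(\delta)\ge cu_J$, and (9) shows that classical methods have error at least $c(\delta/\log(1/\delta))^{(2\mu-1)/(2\mu+1)}$. By Theorem 3.1 it remains to prove $\Omega(\delta)\le Cu_J$.

For $i\ge0$ and $j\ge1$, let $B_{ij}$ consist of the integers in $(2^{i+j-1},2^{i+j}]$ whose largest prime factor lies in $(2^{j-1},2^j]$. Then $|B_{ij}|\le2^{i+1}\pi_j$. A dissociated subset of size $d$ yields $2^d$ distinct integers up to $2^{(i+j)d}$, none with a prime factor above $2^j$. Summing their $(-\sigma)$th powers, with $\sigma=1/(2i+2j)$, we get

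$$2^{d/2}\le\prod_{p\le2^j}(1-p^{-\sigma})^{-1}\le\prod_{p\le2^j}\frac{6(i+j)}{\log_2p}\le\prod_{p\le2^j}6(1+i+j-\log_2p).$$

Since $\sum_{p\le2^j}(j-\log_2p)\le\sum_{l\le j}\pi_l\le C\pi_j$, it follows that $d(B_{ij})\le C(1+i)\pi_j$. An admissible $y$ therefore satisfies $|y_1|\le\delta$ and

$$\sum_{k\in B_{ij}}|y_k|\le C2^{i/2}\min\{(1+i)u_j,\ 2^{-\mu i}v_j\}.$$

For $j>J$ use the second entry of the minimum. These terms sum to at most $Cv_J$.

For $j\le J$ choose $\vartheta$ with $1/(2\mu)<\vartheta<1/(\mu+1/2)$, and use $\min\{a,b\}\le a^{1-\vartheta}b^\vartheta$. The sum over $i$ converges and is at most $Cu_j^{1-\vartheta}v_j^\vartheta$. As $1-\vartheta/2-\mu\vartheta>0$, these bounds grow geometrically in $j$, up to a power of $j$. Their sum over $j\le J$ is thus at most $Cu_J$. ∎

**Remark 4.1.** Summation methods need not be nearly optimal for uniformly bounded systems that are not characters. On two disjoint circles take

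$$\varphi_k=c_k\,(e^{ikt},\ k^{s-1}e^{i2^kt}),\qquad s=\tfrac12+\tfrac1{4\mu},$$

with normalizing factors $c_k\asymp1$. Truncating at a separate level on each circle attains the order (2), since level $p$ on the second circle gives error at most $C(\delta p^s+p^{s-1/2-\mu})$.

Now consider a summation method and any $n$. If $|\alpha_k|<1/2$ for at least half of the indices in $(n,2n]$, the bias on the first circle is at least $cn^{1/2-\mu}$. Otherwise the noise on the second circle is at least $c\delta n^s$. The error is therefore at least $c\,\delta^{(\mu-1/2)/(\mu+1/(4\mu))}$.

## 5. THE WALSH SYSTEM

We finally show that the logarithm in Theorem 3.1(3) is almost necessary. The construction uses finite blocks of Walsh functions.

Fix an integer $a>(a+1)/(2\mu)$, which is possible since $\mu>1/2$. For a large integer $L$ put

$$K=32L^4,\qquad m_l=K^{aL+l}\ \ (0\le l\le L),\qquad b_l=m_L^6/m_l^2,\qquad r^2=\sum_{l=1}^Lm_l .$$

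Let $G_l=\{-1,1\}^{m_l}$ and $H_l=G_0\times\dots\times G_{l-1}$, so that $\log|H_l|\le2m_l/K$.

For $1\le l\le L$ choose a set $B_l$ of $b_l$ characters of $H_l$ such that

$$\Big|\frac1{b_l}\sum_{\chi\in B_l}\chi(v)\Big|\le m_L^{-5/4}\quad\text{for all }v\in H_l\text{ other than the identity}.\tag{10}$$

Such a set exists for large $L$. Indeed, $m_L^4\le b_l\le|H_l|$, and by Hoeffding's inequality for sampling without replacement [10], a random choice fails with probability at most $2|H_l|\exp(-m_L^{3/2}/2)<1$.

For $s=(s_0,\dots,s_L)$ write $s_{<l}=(s_0,\dots,s_{l-1})$. The block consists of the characters $\chi(s_{<l})\,s_{l,j}$ with $1\le l\le L$, $\chi\in B_l$ and $1\le j\le m_l$. Their number is $n\asymp m_L^6/m_1$. Let $f_x$ be their linear combination with coefficients $x=(x_{l,\chi,j})$, and let $|\cdot|$ denote the Euclidean norm.

**Proposition 5.1.** *For large $L$ the following hold.*

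1. *There is $x\in\mathcal N$, supported on the block, with $|x|=r$ and $\|f_x\|_\infty=Lm_L^3$.*
2. *There is a method $h$ with $\mathbf E\|f_x-h(x+\xi)\|_\infty\le Cm_L^3$ for all $x$ with $|x|\le2^\mu r$.*

*Proof.* For assertion 1 take $x_{l,\chi,j}=b_l^{-1/2}$, which has the two stated norms. The energy of $x$ on a set $A$ is at most the number of pairs $(l,j)$ represented in $A$. Selecting one character for each such pair gives a triangular family, which is dissociated. Hence $x\in\mathcal N$.

For assertion 2 we use block thresholding, in the spirit of [9], along a tree. Real and imaginary parts can be treated separately, so let $x$ and $\xi$ be real. Call $v\in H_l$ a node of level $l$, and call its initial segments of levels $1,\dots,l-1$ its ancestors. Put

$$x_v:=\Big(b_l^{-1/2}\sum_{\chi\in B_l}x_{l,\chi,j}\,\chi(v)\Big)_{j\le m_l},$$

so that

$$f_x(s)=m_L^3\sum_{l=1}^L\frac{\langle s_l,x_{s_{<l}}\rangle}{m_l}.$$

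Define $\xi_v$ and $z_v$ in the same way from $\xi$ and from the data $z=x+\xi$. Each $\xi_v$ is a standard Gaussian vector, and different levels are independent.

Let $\tau=L^{-2}$. Mark $v$ if $|z_v|>(1+2\tau)\sqrt{m_l}$, and let $T$ consist of the marked nodes and their ancestors. Define

$$h(z)(s):=m_L^3\sum_{l:\ s_{<l}\in T}\frac{\langle s_l,z_{s_{<l}}\rangle}{m_l}.$$

Let $\mathcal A$ be the event that

$$\Big||z_v|-\sqrt{m_l+|x_v|^2}\Big|\le\tau\sqrt{m_l}\quad\text{for all nodes }v.$$

The variance of $|z_v|$ is at most one, so its mean is within one of $\sqrt{m_l+|x_v|^2}$. By Gaussian concentration, a given node violates the condition with probability at most $2e^{-\tau^2m_l/8}=2e^{-4m_l/K}$. Summing over the nodes gives $\mathbf P(\mathcal A^c)\le2Le^{-2m_0}\le L^{-2}$. On $\mathcal A$, marked nodes satisfy $|x_v|\ge1$, and unmarked nodes satisfy $|x_v|\le4\sqrt{m_l}/L$.

Few nodes have $|x_v|\ge1$. Suppose there are $p$ of them at level $l$. By (10), the Gram matrix of the corresponding unit vectors $(b_l^{-1/2}\chi(v))_{\chi\in B_l}$ has norm at most $1+pm_L^{-5/4}$. Hence

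$$p\le(1+pm_L^{-5/4})|x|^2.$$

Since $|x|^2\le Cm_L$, this gives $p\le Cm_L$ for large $L$. These nodes and their ancestors therefore form a nonrandom set $T_x$ with at most $CL^2m_L\le e^{m_1}$ elements. On $\mathcal A$ we have $T\subset T_x$.

Fix $s$ and suppose that $\mathcal A$ holds. The levels omitted from $h(z)(s)$ contribute at most $4m_L^3$ to the error. The retained levels, if there are any, form an interval $1,\dots,l$. With $v=s_{<l}\in T_x$, they contribute at most $m_L^3U_v$, where

$$U_v:=\Big|\sum_{1\le i<l}\frac{\langle v_i,\xi_{v_{<i}}\rangle}{m_i}\Big|+\frac{|\xi_v|}{\sqrt{m_l}}.$$

As a function of $\xi$, $U_v$ has Lipschitz constant at most $3/\sqrt{m_1}$, and its mean is at most $2$. Gaussian concentration gives $\mathbf E\max_{v\in T_x}U_v\le2+3\sqrt2$. Thus $\mathcal A$ contributes at most $Cm_L^3$ to the expected error.

An unmarked node always satisfies $|x_v|\le2\sqrt{m_l}+|\xi_v|$. So for every outcome,

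$$\|f_x-h(z)\|_\infty\le m_L^3\sum_{l=1}^L\Big(2+\max_{v\in H_l}\frac{|\xi_v|}{\sqrt{m_l}}\Big).$$

Since $\log|H_l|\le m_l$, the right side has root mean square at most $CLm_L^3$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ also contributes at most $Cm_L^3$. ∎

**Theorem 5.1.** *For every $\mu>1/2$ there is a sequence of distinct Walsh functions such that, for $F=W_2^\mu$ and along a sequence $\delta\to0$,*

$$e^{\rm lin}(\delta)\ge c\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\;e(\delta).$$

*Proof.* Let $L$ run through a rapidly increasing sequence. Realize the corresponding blocks on disjoint sets of even coordinates of $\{-1,1\}^{\mathbb N}$, and place a block of size $n$ at the indices $n+1,\dots,2n$. Fill the other indices with the Walsh functions of the odd coordinates, in Paley order.

For a given block put $\delta=(2n)^{-\mu}/r$. Then $\log(1/\delta)\asymp L\log L$. With $x$ from Proposition 5.1(1), the function $\delta f_x$ is admissible. Theorem 3.1 gives

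$$e^{\rm lin}(\delta)\ge cL\delta m_L^3.$$

It remains to show $e(\delta)\le C\delta m_L^3$. For $y\in W_2^\mu$, the coefficients in this block have norm at most $n^{-\mu}=2^\mu r\delta$. Proposition 5.1(2) recovers their contribution with the required accuracy.

Sum the Walsh functions of the odd coordinates up to the index $N=\lceil\delta^{-1/\mu}\rceil$. They have additive dimension at most $C\log N$, so this part has error at most $C\delta\sqrt{N\log N}$. Here

$$N\le Cm_L^6\,m_L^{1/(2\mu)}/m_1\le Cm_L^6K^{-(a-(a+1)/(2\mu))L}.$$

By the choice of $a$, we have $N\log N\le m_L^6$ for large $L$.

Finally, keep all observed coefficients in the earlier blocks and discard the later blocks. The earlier blocks contribute $\delta$ times a constant depending only on them. The later ones contribute at most $Cn_+^{1/2-\mu}$, where $n_+$ is the size of the next block. Both terms are below $\delta m_L^3$ if the values of $L$ increase fast enough. ∎
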